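# Safe Learning of Near-Optimal Tubes from a Contractive Gain: A Square-Root Threshold up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when an adaptive controller can safely shrink its tube to nearly the optimal size in polynomial time. The plant is an unknown linear system with $n$ states and $m$ inputs, and the disturbances are arbitrary elements of an unknown convex set. The constraints are symmetric polytopes, and one contractive gain with a constant safety margin is known. Let $\varrho$ be the fraction of the constraints used by the best linear controller for the true plant when the disturbances fill a ball enclosing the true set. If $\varrho$ is below $\epsilon^2/\sqrt{n+m}$, up to logarithmic factors, a deterministic polynomial-time controller stays within $1+\epsilon$ times the optimal linear tube radius at all but polynomially many steps. It always satisfies the constraints and needs neither controllability nor persistent excitation. The count depends logarithmically on a given inner radius of the disturbance set. For zonotopic disturbances, a version without a running-time bound competes with all nonlinear controllers. Conversely, above this scale there are plants on which every controller misses the optimum for a time exponential in $(n+m)\varrho^2$. For fixed accuracy $\epsilon\le1/4$, the worst-case threshold is therefore $1/\sqrt{n+m}$ up to logarithmic factors.

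## 1 Introduction

Tube-based model predictive control (TMPC) plans a nominal trajectory and uses an ancillary feedback to keep the plant near it [2]. The size of the resulting tube measures what uncertainty costs. When the plant and the disturbance set are known, finding the smallest tube is a problem of peak-to-peak, or $\ell_1$, optimal control [3].

Adaptive TMPC tries to approach that size from data. Set-membership schemes refine a parameter set [4], and recent designs also update the tube and the gain [5]. Finite-time bounds are available for independent stochastic disturbances [6]. Ghiasi, Kiumarsi and Modares [1] consider an unknown plant together with a conservative disturbance bound. They start from a gain that makes the state constraint set contractive, and then alternate between shrinking the tube and learning a new gain. Their analysis assumes that every update is feasible. It leaves open how close the tube can get to the optimal one, and how long this takes.

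Adaptive and online control give partial answers. Sokolov obtains asymptotically near-optimal peaks with unknown disturbance bounds for classes of scalar-output plants, without hard constraints [7]. Consistent model chasing bounds the number of violations of a prescribed objective, given a robust design for each candidate model [8]. Its minimax optimality is known for a scalar problem [9]. Nonstochastic control bounds regret for controllable unknown plants [10], and against general policy classes for known plants [11]. Sublinear regret, however, permits infinitely many exits from a tube.

The closest precedents for the threshold lie outside tube control. Worst-case identification can require exponentially long experiments [12, 13], and misspecified linear bandits incur a square-root-of-dimension loss unless exponentially many actions are tried [14, 15]. The lower bounds below adapt their hiding argument. A matching controller faces three further difficulties. Its experiments must be safe. Some state directions cannot be excited, so the plant cannot be identified. Finally, the initial gain may be far slower than the optimal one.

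The results assume symmetric polytopic constraints, state measurements, and a known contractive gain with a constant margin. The contributions are these:

- The input-to-state response is learned safely and to small relative error when disturbances are small enough, with no controllability assumption (Proposition 1).
- Below the threshold (8), a polynomial-time controller attains $1+\epsilon$ times the optimal radius over linear time-invariant controllers of any order. The number of exceptional steps is polynomial and independent of the time horizon (Theorem 1). To our knowledge, this is the first such guarantee for unknown multivariable plants under arbitrary bounded disturbances and hard constraints.
- For zonotopic disturbances with a known bound on the number of generators, the same holds against all causal controllers, without the running-time bound (Theorem 2).
- For every split between states and inputs, the threshold of Theorem 1 is optimal up to logarithms. With many inputs, crossing it can leave the state at a constant fraction of the constraints, although the optimal radius is nearly $1/\sqrt m$ (Theorem 3).

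**Notations and Definitions.** The usual vector norms are $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$, and $|\cdot|_F$ is the Frobenius norm. The Minkowski sum is $\oplus$. A zonotope with $s_w$ generators is a set $\{c_w+G\zeta:|\zeta|_\infty\le1\}$ with $G\in\mathbb R^{n\times s_w}$. Running times count real arithmetic operations and treat symmetric eigendecomposition as a polynomial-time operation.

## 2 Problem Formulation

Consider the system
$$x_{t+1}=A^\star x_t+B^\star u_t+w_t,\qquad x_0\in\mathcal X,\tag{1}$$
with measured state and unknown $\theta^\star=[A^\star\ B^\star]$. The pair $z_t=(x_t,u_t)$ must remain in $\mathcal Z=\mathcal X\times\mathcal U$.

**Assumption 1.** The sets $\mathcal X=\{x:|H_xx|_\infty\le1\}$ and $\mathcal U=\{u:|H_uu|_\infty\le1\}$ are bounded. The two matrices have $q$ rows in total.

Write $\|x\|=|H_xx|_\infty$, $\|u\|=|H_uu|_\infty$ and $\|(x,u)\|=\max\{\|x\|,\|u\|\}$. Matrices carry the induced norms. Choose coordinates in which $H_x$ and $H_u$ have orthonormal columns, so that $\|\cdot\|\le|\cdot|_2\le\sqrt q\,\|\cdot\|$. Note that $n+m\le q$.

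**Assumption 2.** A gain $K_0$ and numbers $\lambda\in(0,1)$ and $\beta\ge1$ are known such that, with $F=A^\star+B^\star K_0$,
$$\|F\|\le\lambda,\qquad\|K_0\|\le1,\qquad\|B^\star\|\le\beta,\qquad\hat\delta:=\sup_t\|w_t\|\le\bar\delta:=\frac{1-\lambda}{20}.$$

**Remark 1.** The first inequality is the kind of certificate produced by the initial tube–gain program of [1]. The last adds a margin: the tube certified by $K_0$ uses at most one twentieth of the constraints. The actual level $\hat\delta$ is unknown.

**Definition 1 (Optimal tube radius).** A *response* [16] is a sequence of matrices $\Phi[k]$ with state block $\Phi_x[k]$ and input block $\Phi_u[k]$ such that
$$\Phi_x[0]=I,\qquad\Phi_x[k+1]=\theta^\star\Phi[k].$$
For a compact convex set $\mathcal W\ni0$, let $r_{\rm lin}(\mathcal W)$ be the infimum of the $r$ for which some response satisfies
$$\Phi[0]\mathcal W\oplus\dots\oplus\Phi[k]\mathcal W\subseteq r\mathcal Z\quad\text{for all }k.$$
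Let $r_{\rm all}(\mathcal W)$ be the infimum of the $r$ for which some causal controller keeps $z_t\in r\mathcal Z$ from $x_0=0$, for all disturbances in $\mathcal W$.

Both benchmarks know the plant and $\mathcal W$. Every linear time-invariant controller defines a response. For a static gain, the sums above describe its minimal robust invariant set and the corresponding inputs. No tube template is imposed. Both radii are monotone and positively homogeneous in $\mathcal W$. Their values at $\mathcal W=\mathcal X$ lie in $[1,1/(1-\lambda)]$, where the upper bound comes from $K_0$.

Fix an accuracy $\epsilon\in(0,1]$ and a resolution $\tau\in(0,1/80]$, and put $\eta=\epsilon/40$. From now on, *polynomial* means bounded by a universal polynomial in
$$q,\qquad1/\epsilon,\qquad1/(1-\lambda),\qquad\ln(\beta/\tau).$$

### 2.1 Modeling with Safely Collected Data

Assumptions 1 and 2 are in force throughout Sections 2 and 3. Write $u=K_0x+v$, so that $\theta^\star z=Fx+B^\star v$.

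A *rest* applies $v=0$ for $\lceil\ln(1/\tau)/(1-\lambda)\rceil$ steps. From any state in $\mathcal X$, it respects the constraints. At its end, and for as long as it is prolonged,
$$\|x\|\le\tau+\frac{\hat\delta}{1-\lambda}\le\frac1{16}.\tag{2}$$

For an input sequence $a=(a_0,\dots,a_{L-1})$, define the undisturbed trajectory and its size by
$$\xi_0(a)=0,\qquad\xi_{k+1}(a)=F\xi_k(a)+B^\star a_k,\qquad N_L(a)=\max_{k<L}\|(\xi_{k+1}(a),a_k)\|.$$
The norm $N_L$ is unknown to the controller. Set
$$D=2n+m,\qquad\kappa_L=64\sqrt{2D\ln(2qL)},\qquad\delta_L=\frac{\eta}{4\kappa_LL}.$$
In this subsection, polynomial bounds may also depend on $L$.

**Lemma 1.** Given $a\ne0$, an experiment of polynomial length that respects the constraints produces a positive multiple $b$ of $a$ and vectors $y_0=0,y_1,\dots,y_L\in\mathcal X$ with
$$\tfrac1{16}\le N_L(b)\le\tfrac38,\qquad\|y_{k+1}-Fy_k-B^\star b_k\|\le\hat\delta+\delta_L\quad(k<L).$$

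*Proof.* A *trial* of $b$ is a rest followed by the inputs $v=b_0,\dots,b_{L-1}$. By (2) and superposition, its states differ from $\xi_k(b)$ by at most $1/16$. It is therefore safe if $N_L(b)\le3/8$. Using the measured states in the formula for $N_L$ gives a number $\tilde N$ within $1/16$ of $N_L(b)$.

Start with $\max_k\|b_k\|=1/(4\beta L)$, so that $N_L(b)\le1/4$. Double $b$ after each trial with $\tilde N\le1/8$. This preserves $N_L(b)\le3/8$. Since $\tilde N\ge\max_k\|b_k\|$, it stops after $O(\ln(2\beta L))$ trials, and then $N_L(b)\ge1/16$.

Next run $J=\lceil q/\delta_L^2\rceil$ trials of $\sigma_ib$. Choose the sign $\sigma_i$ after observing the initial state $x_0^i$, so that $\sigma_ix_0^i$ has nonpositive inner product with $\sum_{j<i}\sigma_jx_0^j$. Then $|\sum_i\sigma_ix_0^i|_2^2\le Jq$.

The averages $J^{-1}\sum_i\sigma_ix_k^i$ form a trajectory with input $b$, disturbances of norm at most $\hat\delta$, and initial state of norm at most $\delta_L$. Take them as $y_k$ for $k\ge1$. Replacing the initial state by zero changes the first residual by at most $\delta_L$. ∎

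**Proposition 1.** For each $L$, a deterministic procedure that respects the constraints, and uses polynomially many steps and operations, returns linear maps $\hat\xi^L_k$ and a Euclidean norm $Q_L$ such that
$$\|\hat\xi^L_k(a)-\xi_k(a)\|\le(\hat\delta+\delta_L)L\,Q_L(a)\quad\text{for all }a\text{ and }k\le L.\tag{3}$$
If $\hat\delta\le\delta_L$, then also
$$Q_L(a)\le2\kappa_LN_L(a),\qquad\|\hat\xi^L_k(a)-\xi_k(a)\|\le\eta N_L(a).\tag{4}$$

*Proof.* For a transition $p=(y,b,y^+)\in\mathbb R^D$, let $Ep=y^+-Fy-B^\star b$. Then $\|Ep\|\le3\beta|p|_2$. The procedure maintains a matrix $\Sigma\succ0$ such that
$$\zeta^\top\Sigma\zeta\le(\hat\delta+\delta_L)^2\quad\text{for every row }\zeta^\top\text{ of }H_xE.\tag{5}$$
The initial choice $\Sigma=(\delta_L/(3\beta))^2I$ satisfies (5).

*The estimate.* Define
$$Q_L(a)^2=\min_{y_1,\dots,y_L}\frac1L\sum_{k<L}p_k^\top\Sigma^{-1}p_k,\qquad p_k=(y_k,a_k,y_{k+1}),\quad y_0=0.\tag{6}$$
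This is a positive definite form $a^\top\mathbf Qa$. The unique minimizer is linear in $a$, and we call it $\hat\xi^L_k(a)$. By (5) and Cauchy–Schwarz,
$$\|Ep\|\le(\hat\delta+\delta_L)(p^\top\Sigma^{-1}p)^{1/2}.$$
Since $\|F\|\le1$, the estimation error is at most $\sum_k\|Ep_k\|$. A second use of Cauchy–Schwarz gives (3).

*The next experiment.* Let $\hat N$ be $N_L$ with $\hat\xi^L$ in place of $\xi$. It has the form $\max_{j\le qL}|g_j^\top a|$ with known $g_j$. Put $\bar Q=\max\{Q_L(a):\hat N(a)\le1\}$.

We approximate $\bar Q$ by the relaxation of [17]. Maximize $\operatorname{tr}(\mathbf QZ)$ over $Z\succeq0$ with all $g_j^\top Zg_j\le1$, to within a factor two. Factor $Z=UU^\top$ with $U^\top\mathbf QU$ diagonal. Every sign vector $\sigma$ then satisfies $Q_L(U\sigma)^2\ge\bar Q^2/2$.

Let $\alpha=\sqrt{2\ln(2qL)}$. For uniform signs, $\sum_j\cosh(\alpha g_j^\top U\sigma)$ has mean at most $qLe^{\alpha^2/2}$. Its conditional means are sums of explicit products, so fixing the signs one at a time finds a $\sigma$ meeting this bound. For that choice $\hat N(U\sigma)\le\alpha$. Thus $a=U\sigma/\alpha$ satisfies
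$$\hat N(a)\le1,\qquad Q_L(a)\ge\frac{\bar Q}{2\sqrt{\ln(2qL)}}.$$

*The update.* If $Q_L(a)\le32\sqrt{2D}$, stop. In that case $\bar Q\le\kappa_L$. Otherwise apply Lemma 1 to $a$, and look for a transition $p=(y_k,b_k,y_{k+1})$ with $p^\top\Sigma^{-1}p\ge2D$. If there is none, stop. If there is one, replace $\Sigma$ by $(D\Sigma+pp^\top)/(D+1)$ and repeat. This is a D-optimal design step, as in [18].

The update preserves (5) and $\Sigma\preceq3qI$. It multiplies $\det\Sigma$ by
$$(1+1/D)^{-D}(1+p^\top\Sigma^{-1}p/D)\ge3/e>1.$$
Hence there are $O(D\ln(q\beta/\delta_L))$ updates. The logarithm of the condition number of $\Sigma$ stays polynomial, so each semidefinite program takes polynomial time.

*Accuracy.* Suppose $\hat\delta\le\delta_L$. Whenever an experiment is run, (3) gives
$$N_L(a)\le1+2\delta_LL\,Q_L(a)\le\frac{Q_L(a)}{16\sqrt{2D}}.$$
By homogeneity, $Q_L(b)^2\ge2D$. The vectors $y_k$ of Lemma 1 are feasible in (6) for $b$, so the required transition exists. The procedure therefore stops with $\bar Q\le\kappa_L$. This yields $Q_L\le\kappa_L\hat N\le\kappa_LN_L+\frac\eta2Q_L$, which together with (3) proves (4). ∎

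The case $L=1$ supplies a safety test. Define the known norm
$$\nu(v)=\|\hat\xi^1_1(v)\|+(\bar\delta+\delta_1)Q_1(v).$$
By (3), $\|B^\star v\|\le\nu(v)$ always holds. If $\hat\delta\le\delta_1$, then (4) gives
$$\nu(v)\le2(1+\kappa_1\bar\delta)N_1(v)\le\kappa_1N_1(v).\tag{7}$$

### 2.2 Problem Statement

Let $r^\star$ denote one of the two benchmarks in Definition 1, and let $\Gamma=r^\star(\mathcal X)$. An *excursion* is a time $t$ with $\|z_t\|>(1+\epsilon)r^\star(\mathcal W)$. The goal is to satisfy the constraints under Assumptions 1 and 2 alone, and to have polynomially many excursions when the following also holds.

**Assumption 3.** All $w_t$ lie in a compact convex set $\mathcal W$ with $\tau\mathcal X\subseteq\mathcal W\subseteq\delta\mathcal X$, and
$$r^\star(\delta\mathcal X)=\delta\Gamma\le\frac{c\,\epsilon^2}{\sqrt{n+m}\;\ln^{3/2}(2q\Gamma/\epsilon)},\tag{8}$$
where $c>0$ is a universal constant fixed in Section 3.1.

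**Remark 2.** The controller is not given $\mathcal W$, $\delta$ or $\Gamma$. One may take $\mathcal W$ in hindsight as the closed convex hull of $\tau\mathcal X$ and the realized disturbances. Condition (8) concerns the optimal tube of the true plant. It involves neither $K_0$ nor $\lambda$.

## 3 Elastic Tube Learning Framework

The controller tries a feedback law inside a shrinking tube. When the law fails, the data give a linear inequality that separates it from a near-optimal law.

### 3.1 Tube and Discounted Error Representation

The controller uses finite grids of radii $r$ and discount factors $\gamma$:
$$r=\tau(1+\eta)^j\le\frac1{16}\quad(j\ge0),\qquad\frac1{1-\gamma}=2^i\le\frac{16}{\eta(1-\lambda)}\quad(i\ge1).$$
With each $\gamma$ it associates
$$L=\Big\lceil\frac1{1-\gamma}\ln\frac3{\eta(1-\gamma)}\Big\rceil,\qquad\text{so that}\quad\gamma^L\le\frac{\eta(1-\gamma)}3.\tag{9}$$
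It first runs Proposition 1 for $L=1$ and for each of these horizons. It then runs episodes.

An *episode* with parameters $(r,\gamma)$ begins with a rest, after which the clock is reset to $t=0$. Its tube is $h_t\mathcal Z$, where
$$h_0=4(\|x_0\|+r)\le\tfrac12,\qquad h_{t+1}=\max\{2^{-1/L}h_t,\ (1+20\eta)r\}.$$
This is a multiplicative update as in [1], with a floor. At time $t$, a learning rule proposes $v_t$, and we write $z_t=(x_t,K_0x_t+v_t)$. The proposal is applied if
$$\|z_t\|\le h_t\qquad\text{and}\qquad\nu(v_t)\le\tfrac14.\tag{10}$$
Otherwise the episode *fails*, the proposal is discarded, and a rest starts at once. An accepted proposal gives $\|x_{t+1}\|\le\frac12+\frac14+\bar\delta<1$. Hence the constraints hold for every learning rule.

Under Assumption 3, we have $r^\star(\mathcal W)\ge\tau$. Call $(r,\gamma)$ the *matched pair* if
$$r^\star(\mathcal W)<r\le(1+\eta)r^\star(\mathcal W),\qquad\frac{8\Gamma}\eta\le\frac1{1-\gamma}<\frac{16\Gamma}\eta.\tag{11}$$
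Its horizon is $L=O((\Gamma/\epsilon)\ln(2\Gamma/\epsilon))$. We can therefore fix $c$ so that (8) implies $\delta\le\delta_L\le\delta_1$. Then (4) and (7) hold. Moreover, $\tau\le\delta$, $r\le2\delta\Gamma$ and $L\ge8\Gamma/\eta$ give
$$\kappa_1(\tau+\delta+r)\le4\kappa_L\delta_L\Gamma=\eta\Gamma/L\le\eta^2/8.\tag{12}$$
In particular $r\le1/16$. Since also $\Gamma\le1/(1-\lambda)$, the matched pair lies on the grids.

Suppose an episode fails at time $T$. Put
$$R=\max\{h_T,\|z_T\|\},\qquad T_-=\max\{0,T-L\},\qquad\mathcal I=\{T_-,\dots,T\}.$$
The tube recursion and $\eta\le1/40$ give
$$\max\{h_t,\|z_t\|\}\le2^{(T-t)/L}R\quad(0\le t\le T),\qquad\tau\le r\le(1-11\eta)R.\tag{13}$$

For $t<T$, the dynamics can be rewritten as
$$x_{t+1}=\gamma(\theta^\star z_t+w_t)+\omega_t,\qquad\omega_t:=(1-\gamma)x_{t+1}.\tag{14}$$
The measured trajectory thus also belongs to a plant with contraction factor at most $\gamma$ and an extra disturbance $\omega_t$. An optimal controller rejects $\omega_t$ at relative cost of order $\Gamma(1-\gamma)$. For this reason the required memory depends on $\Gamma$ and not on $1/(1-\lambda)$.

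**Definition 2 (Witness).** A *witness* for a failed episode is a sequence $z^\circ_t=(x^\circ_t,K_0x^\circ_t+v^\circ_t)$, $0\le t\le T$, with $x^\circ_0=0$ and
$$\max\{\|z^\circ_t\|,\|\theta^\star z^\circ_t\|\}\le r+\eta R\qquad(t\in\mathcal I),\tag{15}$$
$$\|x^\circ_{t+1}-\gamma(\theta^\star z^\circ_t+w_t)-\omega_t\|\le\eta(1-\gamma)R\qquad(t\in\mathcal I,\ t<T).\tag{16}$$

**Lemma 2.** After any failure, the controller can compute in polynomial time a linear functional $\mathcal L$ of input sequences $(a_t)_{t\in\mathcal I}$ with the following property. Under Assumption 3 and for the matched pair,
$$|\mathcal L(a)|\le\Lambda\max_{t\in\mathcal I}N_1(a_t),\qquad\Lambda:=3L+\kappa_1,$$
and every witness satisfies $\mathcal L(v-v^\circ)\ge\eta R$.

*Proof.* *(i) The first test in (10) fails.* Then $R=\|z_T\|$. Choose a signed facet functional $f$ of $\mathcal Z$ with $f(z_T)=R$. For $0\le k<L$, set $\tilde a_k=\gamma^{L-k}a_{T-L+k}$, using zero at negative times. Define
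$$\mathcal L(a)=f\big(\hat\xi^L_L(\tilde a),\ K_0\hat\xi^L_L(\tilde a)+a_T\big).$$
The bound on $|\mathcal L|$ follows from (4) and $N_L(\tilde a)\le L\max_tN_1(a_t)$.

Now take $a=v-v^\circ$ and $e=x-x^\circ$. By (13) and (15), $\|z_t-z^\circ_t\|\le3R$ on $\mathcal I$. Hence $\|e_t\|\le3R$ and $\|a_t\|\le6R$ there. By (14) and (16),
$$e_{t+1}=\gamma(Fe_t+B^\star a_t)+d_t,\qquad\|d_t\|\le\eta(1-\gamma)R.$$
Thus $\gamma^{T-t}e_t$ obeys the undiscounted recursion with input $\tilde a$ and perturbations $\gamma^{T-t-1}d_t$, whose norms sum to at most $\eta R$. With $\iota=\gamma^{T-T_-}\|e_{T_-}\|\le3R$, we obtain
$$\|\gamma^{T-t}e_t-\xi_{t-T+L}(\tilde a)\|\le\iota+\eta R\qquad(t\in\mathcal I).$$
It follows that $N_L(\tilde a)\le7R$, and (4) gives $\|\hat\xi^L_L(\tilde a)-e_T\|\le\iota+8\eta R$. Since $z_T-z_T^\circ=(e_T,K_0e_T+a_T)$,
$$\mathcal L(a)\ge f(z_T-z^\circ_T)-\iota-8\eta R\ge R-r-\iota-9\eta R.$$
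If $T\ge L$, then $\iota\le\eta R$ by (9), and $r\le(1-11\eta)R$. If $T<L$, then $r+\iota\le h_0/4\le R/2$. In both cases $\mathcal L(a)\ge\eta R$.

*(ii) Only the second test fails.* Then $R=h_T\le h_0$. Let $\mathcal L(a)=g^\top a_T$, where $g$ is a subgradient of the norm $\nu$ at $v_T$. The bound on $|\mathcal L|$ follows from (7).

By (15), $N_1(v^\circ_T)\le2(r+\eta h_0)$. By (2), $\bar\delta h_0\le\tau+\delta+r$. Hence (7) and (12) give
$$\nu(v_T^\circ)\le4(1+\kappa_1\bar\delta)(r+\eta h_0)\le2\eta+5\kappa_1(\tau+\delta+r)\le\tfrac18.$$
Therefore $\mathcal L(v-v^\circ)\ge\nu(v_T)-\nu(v_T^\circ)\ge1/8\ge\eta R$. ∎

### 3.2 Adaptive Tube–Gain Update

Updating a controller only when a target inequality fails is the method of recurrent goal inequalities, due to Yakubovich and used in [7]. Lemma 2 provides suitable inequalities for a general multivariable plant.

**Theorem 1.** There is a deterministic controller, depending only on $(H_x,H_u,K_0,\lambda,\beta,\epsilon,\tau)$ and using polynomial time per step, such that:

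1. Under Assumptions 1 and 2, $x_t\in\mathcal X$ and $u_t\in\mathcal U$ for all $t\ge0$.
2. If Assumption 3 also holds with $r^\star=r_{\rm lin}$, then
$$\|(x_t,u_t)\|\le(1+\epsilon)\,r_{\rm lin}(\mathcal W)$$
for all but polynomially many $t\ge0$.

*Proof.* *The controller.* Within an episode, let $\phi_t\in\mathbb R^{DL}$ stack the transitions $(x_s,v_s,x_{s+1})$ for $s=t-1,\dots,t-L$, using zero for $s<0$. By (10), $|\phi_t|_2\le\sqrt{3qL}$. The proposal is $v_t=\Pi\phi_t$, with a gain $\Pi$ fixed during the episode. Put
$$P=mDL,\qquad\rho_+=\frac{8\sqrt qL\beta}\tau,\qquad\rho_-=\frac{\eta\tau}{\Lambda\beta\sqrt{3qL}}.$$

For each pair $(r,\gamma)$, maintain an ellipsoid of gains, initially $\{|\Pi|_F\le2\rho_+\}$, and use its center $\Pi$. After a failure, replace it by the smallest ellipsoid containing its intersection with
$$\{\Pi':\mathcal L(\Pi'\phi)\le\mathcal L(\Pi\phi)\}.\tag{17}$$
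If this cut is nontrivial, the volume is multiplied by at most $e^{-1/(2P+2)}$ [19].

Visit the pairs in order of increasing $r$. Leave a pair once its number of failures exceeds $P(2P+2)\ln(2\rho_+/\rho_-)$. If all pairs are exhausted, use $v=0$ forever. These computations are polynomial. Part 1 follows from Proposition 1 and (10).

*A single gain supplies all witnesses.* Consider the matched pair. Choose a response $\Phi$ of radius $r$ for $\mathcal W$ and a response $\Psi$ of radius $2\Gamma$ for $\mathcal X$. With the convention $w_s=\omega_s=0$ for $s<0$, define
$$z^\circ_t=\sum_{k=0}^{L-1}\gamma^k\big(\gamma\Phi[k]w_{t-1-k}+\Psi[k]\omega_{t-1-k}\big).$$
For $t\in\mathcal I$, (13) shows that each $\omega_s$ in this sum has norm at most $4(1-\gamma)R$. Also $\gamma^{k+1}w_s\in\mathcal W$. By (11),
$$\|z^\circ_t\|\le r+8\Gamma(1-\gamma)R\le r+\eta R.$$
Multiplication by $\theta^\star$ replaces $\Phi[k]$ and $\Psi[k]$ by $\Phi_x[k+1]$ and $\Psi_x[k+1]$. The same bound therefore holds for $\theta^\star z^\circ_t$, which proves (15).

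The expression in (16) telescopes to
$$-\gamma^L\big(\gamma\Phi_x[L]w_{t-L}+\Psi_x[L]\omega_{t-L}\big).$$
Its norm is at most $\gamma^L(r+\eta R)\le\eta(1-\gamma)R$. Thus $z^\circ$ is a witness.

Both $w_s=E(x_s,v_s,x_{s+1})$ and $\omega_s$ are fixed linear functions of a transition. Hence $v_t^\circ=\Pi^\circ\phi_t$ for a gain $\Pi^\circ$ that is the same in every episode. Since $\tau\mathcal X\subseteq\mathcal W$, we have $\|\Phi[k]\|\le1/\tau$. Also $(1-\gamma)\|\Psi[k]\|\le1$. Therefore $\|\Pi^\circ\phi\|\le2L(3\beta/\tau+1)|\phi|_2$ for every $\phi$, and $|\Pi^\circ|_F=|H_u\Pi^\circ|_F\le\rho_+$.

*Counting excursions.* At each failure of the matched pair, Lemma 2 gives
$$\mathcal L((\Pi-\Pi^\circ)\phi)\ge\eta\tau,\qquad|\mathcal L(\Pi'\phi)|\le\Lambda\beta\sqrt{3qL}\,|\Pi'|_F\quad\text{for all }\Pi'.$$
So (17) is nontrivial and retains the ball of radius $\rho_-$ around $\Pi^\circ$. Comparing volumes shows that the controller never moves past the matched pair.

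Every episode therefore has $r\le(1+\eta)r_{\rm lin}(\mathcal W)$. Once its clock exceeds $L\log_2(1/\tau)$,
$$h_t=(1+20\eta)r\le(1+\epsilon)r_{\rm lin}(\mathcal W).$$
Excursions can occur only during identification, during rests, and in these initial parts of episodes. Each has polynomial length, and the number of episodes is polynomial. ∎

**Remark 3.** In TMPC, the error $x-\bar x$ obeys (1) with input $u-\bar u$ and disturbance $w+\Delta A\,\bar x+\Delta B\,\bar u$, as in [1]. Take $\mathcal X$ and $\mathcal U$ to be the sets by which the planner tightens its constraints. Theorem 1 holds for each disturbance sequence separately, so it applies to any plan whose lumped disturbance satisfies the assumptions. The tightening is fixed, and the gain updates do not affect the planner's recursive feasibility. The smaller tube is a performance guarantee with exceptions, and it does not replace this hard tightening.

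### 3.3 Comparison with Nonlinear Controllers

The same separation lemma allows a comparison with every causal controller. The proof averages simulated policies, as in counterfactual tracking [11], and eliminates them as in the halving algorithm [20].

**Theorem 2.** Given also an integer $s_w$, there is a deterministic controller that satisfies the constraints under Assumptions 1 and 2 and has the following property. If Assumption 3 holds with $r^\star=r_{\rm all}$, and $\mathcal W$ is a zonotope with at most $s_w$ generators, then
$$\|(x_t,u_t)\|\le(1+\epsilon)\,r_{\rm all}(\mathcal W)$$
except at a number of steps that is polynomial, also in $s_w$. No bound on computation is claimed.

*Proof.* *Candidates.* Fix $(r,\gamma)$ and put $\vartheta=\eta(1-\gamma)\tau/4$. The entries of $F$, of $B^\star$, and of the center and generators of $\mathcal W$ are bounded by $\beta\sqrt q$. A point of this parameter box determines a model $(\theta',\mathcal W')$. Partition the box into $S$ cells within which $\theta'$ varies by at most $\vartheta$ in norm and $\mathcal W'$ by at most $\vartheta$ in Hausdorff distance. A uniform grid makes $\ln S$ polynomial.

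Call a model *admissible* if $0\in\mathcal W'$ and its own radii satisfy
$$r_{\rm all}(\mathcal W')<r,\qquad r_{\rm all}(\mathcal X)<\Gamma':=\frac\eta{4(1-\gamma)}.$$
Choose one admissible *candidate* in each cell that has one.

For each candidate, take controllers achieving these two bounds. Form the convex hull of the state–input pairs each can produce, symmetrizing the second hull. This gives convex sets $\mathcal S\subseteq r\mathcal Z$ and $\mathcal T=-\mathcal T\subseteq\Gamma'\mathcal Z$. Their state projections $\mathcal S_x$ and $\mathcal T_x$ contain zero and satisfy
$$\theta'\mathcal S\oplus\mathcal W'\subseteq\mathcal S_x,\qquad\theta'\mathcal T\oplus\mathcal X\subseteq\mathcal T_x.$$

*Votes.* Put $R_t=\max\{h_t,\|x_t\|\}\le1$. In each episode, a candidate simulates
$$x^1_{t+1}=\gamma(\theta'z^1_t+w'_t),\qquad x^2_{t+1}=\gamma\theta'z^2_t+\omega_t,\qquad x^1_0=x^2_0=0,$$
where $w'_t$ is a point of $\mathcal W'$ nearest to $x_{t+1}-\theta'z_t$. It completes these states to pairs $z^1_t\in\mathcal S$ and $z^2_t\in(1-\gamma)R_t\mathcal T$. This is possible by induction, because $\gamma\mathcal S_x\subseteq\mathcal S_x$, $\|\omega_t\|\le(1-\gamma)R_{t+1}$, and $R_{t+1}\ge2^{-1/L}h_t\ge\gamma R_t$ after each accepted step.

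The sum $z'_t=z^1_t+z^2_t$ satisfies
$$\max\{\|z'_t\|,\|\theta'z'_t\|\}\le r+\eta R_t/4\le(1-10\eta)R_t.\tag{18}$$
The candidate votes for $v'_t=u'_t-K_0x'_t$, replaced by zero if $\nu(v'_t)>2\kappa_1R_t$. The proposal $v_t$ is the mean vote. After a failure, discard all candidates with $\mathcal L(v-v')<\eta R$.

Visit the pairs as in Theorem 1. Leave a pair when it has no candidates or more than $9\kappa_1\Lambda\eta^{-1}\ln S$ failures. Safety follows as before.

*The matched pair.* By (11), the true model is admissible, so its cell has a candidate. For this candidate $\|w'_t-w_t\|\le3\vartheta$, and the residual in (16) is at most $4\vartheta\le\eta(1-\gamma)R$. Since $R_t\le2R$ on $\mathcal I$, (18) gives (15). It also gives $N_1(v'_t)\le2R_t$, so by (7) this vote is never replaced. The candidate thus supplies a witness and is never discarded.

Every vote has $N_1(v'_t)\le4\kappa_1R$ on $\mathcal I$. The numbers $\mathcal L(v-v')$ are therefore at least $-8\kappa_1\Lambda R$, and their mean over the candidates is zero. If a fraction $\alpha$ is discarded, then
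$$0\ge(1-\alpha)\eta-8\alpha\kappa_1\Lambda,\qquad\text{so}\quad\alpha\ge\frac\eta{9\kappa_1\Lambda}.$$
Hence the controller never moves past the matched pair. Excursions are counted as in Theorem 1. ∎

## 4 Worst-Case Examples

The following examples use box constraints, $K_0=0$ and $\beta=1$. Only a sign vector $\sigma$ is unknown. It enters linearly, so the plants are vertices of a matrix zonotope.

**Theorem 3.** Let $0<\varrho\le1/80$. In each case below there is a family of plants satisfying Assumptions 1 and 2, with a common polytope $\tau\mathcal X\subseteq\mathcal W\subseteq\delta\mathcal X$ and $r_{\rm lin}(\delta\mathcal X)\le\varrho$. Consider any controller with inputs in $\mathcal U$. It may be randomized and may know $\mathcal W$ and the family. Then some plant, initial state and causal disturbance rule in $\mathcal W$ give the following with probability at least $1/2$.

1. For any $n$ and $m$: $r_{\rm lin}(\mathcal W)=\varrho$, but
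$$\|x_t\|\ge\tfrac1{40}\quad\text{for all }t\le\tfrac14e^{m\varrho^2/8}.$$
2. For any $m$ and $n\ge3$, with $k=\lfloor n/3\rfloor$:
$$\|x_t\|\ge1.3\,r_{\rm lin}(\mathcal W)\quad\text{for all }t\le\tfrac1{4k}e^{k\varrho^2/800}.$$

The disturbance rule may use the input just applied. Against a deterministic controller, it is a fixed sequence.

*Proof.* Unused inputs act trivially, and unused states obey $x^+=w$ with $|w|\le\tau$. We omit both.

*Part 1.* Let $\tau=\delta=\varrho$ and $\lambda=1-20\varrho$, and consider
$$x^+=\lambda x+\frac\lambda m\sigma^\top u+w,\qquad|w|\le\varrho,\quad\sigma\in\{\pm1\}^m.$$
The gain $u=-\sigma x$ gives $x^+=w$, so $r_{\rm lin}(\mathcal W)=\varrho$.

Start at $x_0=1/40$ and use $w_t=\varrho/2-(\lambda/m)\sigma^\top u_t$ for as long as this lies in $\mathcal W$, and zero afterwards. Until then the state remains $1/40$. The inputs that the controller produces along this constant trajectory do not depend on $\sigma$. For uniform $\sigma$, Hoeffding's inequality bounds the probability that such an input has $|\sigma^\top u_t|>m\varrho/2$ by $2e^{-m\varrho^2/8}$. A union bound over time gives the claim on average over $\sigma$, and hence for some $\sigma$.

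*Part 2.* Put
$$\ell=10(k+1),\quad\mu=1-\frac1\ell,\quad\lambda=1-\frac1{2\ell},\quad\delta_0=\frac\varrho{4\ell},\quad\delta=2\delta_0,\quad\tau=\frac{\delta_0}{100k}.$$
The state is $(\pi,s,y)\in\mathbb R^{3k}$, and the input is scalar. Indices of $\pi$, $y$ and $\sigma\in\{\pm1\}^k$ are taken modulo $k$. The undisturbed dynamics are
$$\pi^+=0,\qquad s_0^+=u,\qquad s_j^+=\mu s_{j-1}\quad(1\le j<k),$$
$$y_i^+=\mu y_{i-1}+\chi_i,\qquad\chi_i=\frac1{2\ell k}\sum_{j=0}^{k-1}\sigma_{i-j}s_j.$$
The disturbance set is
$$\mathcal W=\{(a,0,a):|a|_1\le\delta_0\}\oplus\{(0,0,a):|a|_\infty\le\delta_0/2\}\oplus\tau\mathcal X.$$
Absolute row sums give $\|A^\star\|\le\lambda$. Also $\mathcal W\subseteq\delta\mathcal X$ and $\delta/(1-\lambda)=\varrho$. The stated assumptions follow.

To bound the optimal radius, use the static gain $u=-\ell\mu^2\sum_i\sigma_{i+2}\pi_i$. Let $\mathbf e_i$ be the coordinate vectors. From the state $(\mathbf e_i,0,\mathbf e_i)$, a single input pulse travels through $s$, and at time $t$
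$$y_l=\mu^t\big(\mathbb 1_{\{l=i+t\}}-b_t\sigma_{l-t+2}\sigma_{i+2}\big),\qquad b_t=\frac{\min\{k,\max\{t-1,0\}\}}{2k}.$$
Since $b_t\le1/2$, we have $|y|_\infty\le\mu^t(1-b_t)$. The three summands of $\mathcal W$ therefore contribute as follows.

- The first contributes at most $\ell\delta_0(1-\mu^{k+1}/2)\le0.55\,\ell\delta_0$ to $y$, and at most $\ell\delta_0$ to $\pi$, $s$ and $u$.
- The second contributes at most $0.5\,\ell\delta_0$, and only to $y$.
- The third gives $|\pi|_\infty\le\tau$, $|u|\le\ell k\tau$, $|s|_\infty\le(\ell+1)k\tau$ and $|y|_\infty\le\ell\tau+(\ell+1)k\tau/2$. Each is at most $0.02\,\ell\delta_0$.

Thus $r_{\rm lin}(\mathcal W)\le1.07\,\ell\delta_0$.

Against the learning controller, start from $\pi=s=0$ and $y=\ell\delta_0(\mathbf e_0+0.4\cdot\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. While $|\chi|_\infty\le0.1\,\delta_0$, use
$$w_t=\big(\delta_0\mathbf e_{t+1},\ 0,\ \delta_0\mathbf e_{t+1}+0.4\,\delta_0\mathbf 1-\chi\big)\in\mathcal W,$$
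and use zero afterwards. Until then $y=\ell\delta_0(\mathbf e_t+0.4\cdot\mathbf 1)$ at time $t$, so
$$\|x_t\|\ge1.4\,\ell\delta_0\ge1.3\,r_{\rm lin}(\mathcal W).$$
The trajectory with $\chi$ cancelled does not depend on $\sigma$, and it has $|s|_\infty\le1$. For uniform $\sigma$, each event $|\chi_i|>0.1\,\delta_0$ along it has probability at most $2e^{-k\varrho^2/800}$. A union bound over coordinates and times, followed by averaging, completes the proof. ∎

**Corollary 1.** Let $d=n+m\to\infty$, and let $\varrho\le1/80$ satisfy $d\varrho^2/\ln d\to\infty$. If the right side of (8) is replaced by $\varrho$, then Theorem 1 fails at $\epsilon=1/4$. This holds for every split of $d$ into $n$ and $m$, even with unlimited computation.

*Proof.* Use part 1 of Theorem 3 if $m\ge n$, and part 2 otherwise. In both examples $q$, $1/(1-\lambda)$ and $\beta/\tau$ are polynomial in $d$. The number of excursions is at least $e^{\Omega(d\varrho^2)}/(4d)$, which is superpolynomial. ∎

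**Remark 4.** The disturbance set in part 1 is a zonotope. That example therefore also shows that the threshold of Theorem 2 is optimal up to logarithms when $m\ge n$.

## 5 Conclusion

Given symmetric polytopic constraints and a contractive gain with a constant margin, the smallest tube can be learned safely with polynomially many excursions when the optimal tube for an enclosing disturbance ball uses less than about $1/\sqrt{n+m}$ of the constraints. Against linear benchmarks the controller runs in polynomial time. Above this scale, disturbances can conceal the useful control action for a time exponential in $(n+m)\varrho^2$. The constants in the construction are large, and neither the logarithms nor the factor $\epsilon^2$ are claimed to be optimal. Efficient comparison with nonlinear controllers remains open.
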